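# A Short Proof of the Sharing Properties of Per-Server Dominant-Share Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Per-Server Dominant-Share Fairness (PS-DSF) allocates divisible tasks to heterogeneous servers under placement constraints. Its main theorem, due to Khamse-Ashari, Lambadaris, Kesidis, Urgaonkar and Zhao, gives single resource fairness, bottleneck fairness, envy freeness and sharing incentive, whether servers are divided by resource or by time. Under time division it also gives Pareto optimality and strategy proofness. We give a short proof of the whole theorem, starting from the definition. Envy freeness, with a user valuing only resources on servers it can use, follows from one swap. The other five properties follow from one inequality between a user's bid for a server and an explicit price of that server. Under time division the same proof excludes profitable manipulation by coalitions.

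## I. Introduction

The machines of a data-center differ in their capacities, and its users differ both in the resources their tasks consume and in the machines those tasks can run on. Dominant Resource Fairness (DRF) [3] provides strong sharing guarantees for a single resource pool. DRFH [4] and Task Share Fairness [5] extend it to several servers by giving each user one system-wide share. PS-DSF, introduced by Khamse-Ashari et al. [1], lets each server measure the shares for itself. Theorem 3 of [1] lists the guarantees that it retains.

The proof in [1] first characterizes PS-DSF, separately for the two ways of dividing a server. For sharing incentive it then sorts the servers to solve the two-user case, and inducts on the number of users through an exchange process. For Pareto optimality it examines exchanges between two users, and it derives strategy proofness from Pareto optimality.

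The same authors later placed PS-DSF in a family of $\alpha$-fair mechanisms [2]. They establish envy freeness and sharing incentive for $\alpha\ge1$, and obtain a PS-DSF allocation in the limit $\alpha\to\infty$. They also identify PS-DSF with proportional fairness on time-shared servers. That route passes through a concave game among the servers and leaves strategy proofness aside. (We compare with the results stated in the main text of [2]. We have not consulted its appendix, whose estimates may overlap with ours.)

**Our Contributions:** We prove all of Theorem 3 of [1], for every PS-DSF allocation and arbitrary weights. Let each user spread its weight over the servers in proportion to the tasks it runs there, and call the total that a server collects its price. The definition of PS-DSF shows that no user's bid for a server exceeds this price. Adding these inequalities over the servers *is* sharing incentive. Adding them for a suitable set of users gives the two max-min properties and, under time division, Pareto optimality and strategy proofness. The proof needs no characterization theorem, induction, optimization problem or limit, and it invokes no outside result.

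Several ingredients have earlier sources.

- The prices have the form of those in the Eisenberg–Gale market [6]. Lemma 2 below adapts the classical proof that no coalition blocks a market equilibrium [7]. For the set of all users it is the proportional fairness inequality of [8].
- Bonald and Roberts [9, Propositions 1 and 4] give short single-pool proofs of sharing incentive, by counting the users of a saturated resource and by adding prices. Our argument is a multi-server relative of both.
- The rate comparison (3) below comes from [1]. So does the idea of proving strategy proofness by comparing server levels before and after a lie. The time-division half of Lemma 1 corresponds to one direction of [1, Theorem 2], and is proved afresh here.
- Immunity to coalitions has a well-known precedent for dichotomous preferences [10].

Section II gives the model and the sharing properties. Section III states the two lemmas and the theorem, and Section IV concludes. All proofs are in the appendix.

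## II. Background and Model

There are finitely many users, servers and resource types. Server $i$ has capacity vector $\mathbf c_i=[c_{i,r}]\ge0$. User $n$ has weight $\phi_n>0$ and a nonzero per-task demand vector $\mathbf d_n=[d_{n,r}]\ge0$. The indicator $\delta_{n,i}\in\{0,1\}$ records whether its tasks may be placed on server $i$. From a resource vector $\mathbf e$, user $n$ can run
$$u_n(\mathbf e):=\min_{r:\,d_{n,r}>0} e_r/d_{n,r}$$
tasks, so that $u_n(\mathbf e)\,\mathbf d_n\le\mathbf e$. Alone on server $i$, it can run $\gamma_{n,i}:=\delta_{n,i}\,u_n(\mathbf c_i)$ tasks.

Server $i$ is *eligible* for $n$ if $\gamma_{n,i}>0$. We assume that every user has an eligible server. A user without one can run nothing, whatever it reports, and leaving it out only raises the benchmark for sharing incentive below.

An allocation $\mathbf x$ consists of real numbers $x_{n,i}\ge0$ that vanish on ineligible pairs. It grants user $n$ the resources $x_{n,i}\mathbf d_n$ on server $i$, and we write $x_n:=\sum_i x_{n,i}$. Feasibility means one of two conditions, Resource Division Multiplexing (RDM) or Time Division Multiplexing (TDM):
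$$\text{RDM:}\qquad \sum_n x_{n,i}\,\mathbf d_n\le\mathbf c_i\quad\text{for all } i, \tag{1}$$
$$\text{TDM:}\qquad \sum_n x_{n,i}/\gamma_{n,i}\le1\quad\text{for all } i. \tag{2}$$
Terms of ineligible pairs are read as zero. We call the sum in (2) the *load* of server $i$. Since $\gamma_{n,i}\mathbf d_n\le\mathbf c_i$, a server that satisfies (2) also satisfies (1).

A server with room for $g\ge0$ copies of $\mathbf e$ has room for $u_n(\mathbf e)g$ tasks of user $n$. Hence
$$g\,\mathbf e\le\mathbf c_i\ \text{ and }\ \gamma_{n,i}>0\quad\Longrightarrow\quad u_n(\mathbf e)\,g\le\gamma_{n,i}. \tag{3}$$

### A. Sharing Properties

The six properties of [1] are as follows.

- *Single resource fairness:* If there is one resource type, it is divided in a weighted max-min fair way, in the sense of the next item.
- *Bottleneck fairness:* Suppose one resource $r^*$ is dominant for every user on each of its eligible servers, that is, $\gamma_{n,i}=c_{i,r^*}/d_{n,r^*}$ on all eligible pairs. Put $a_n:=x_nd_{n,r^*}$. Then no feasible allocation raises $a_n$ without lowering some $a_m$ with $a_m/\phi_m\le a_n/\phi_n$.
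- *Envy freeness:* No user $n$ prefers the weight-adjusted resources of a user $m$:
$$\frac{\phi_n}{\phi_m}\,u_n(\mathbf d_m)\sum_{i:\,\gamma_{n,i}>0}x_{m,i}\le x_n .$$
- *Sharing incentive:* Each user does at least as well as with its weighted fraction of every server: $x_n\ge\phi_n\sum_i\gamma_{n,i}\big/\sum_m\phi_m$.
- *Pareto optimality:* No feasible allocation raises one total $x_n$ without lowering another.
- *Strategy proofness:* Suppose user $n$ reports a nonzero demand vector $\mathbf d'_n$ and indicators $\delta'_{n,i}$, and the resulting allocation is $\mathbf x'$. It is granted $x'_{n,i}\mathbf d'_n$ on server $i$, so it can really run $u_n(\mathbf d'_n)\sum_{i:\gamma_{n,i}>0}x'_{n,i}$ tasks. This number must not exceed its total $x_n$ under a truthful report.

Resources on an ineligible server are worthless to a user. The envy freeness proof in [1] uses this convention tacitly, and it is needed: consider two otherwise identical users confined to separate servers of different sizes.

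## III. Per-Server Dominant Share Fairness

The *virtual dominant share* of user $n$ at server $i$ is $s_{n,i}:=x_n/\gamma_{n,i}$. It is taken to be infinite on ineligible pairs.

**Definition 1** ([1, Definition 5]). A feasible allocation $\mathbf x$ satisfies *PS-DSF* if no total $x_n$ can be feasibly raised without lowering some entry $x_{m,i}$ with $s_{m,i}/\phi_m\le s_{n,i}/\phi_n$.

In such an allocation every $x_n$ is positive. Indeed, if $x_n=0$, we could empty a server eligible for $n$ and give it to $n$, harming only users whose shares are positive. We may therefore define the *bid* of user $n$ for server $i$, and the *price* of server $i$, by
$$b_{n,i}:=\frac{\phi_n\gamma_{n,i}}{x_n},\qquad p_i:=\sum_m\frac{\phi_m x_{m,i}}{x_m}=\sum_m b_{m,i}\,\frac{x_{m,i}}{\gamma_{m,i}}. \tag{4}$$
Each user distributes exactly its weight, so $\sum_i p_i=\sum_m\phi_m$.

The bid is the reciprocal of the weighted share $s_{n,i}/\phi_n$. From now on we use Definition 1 only through the following consequence.

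> $(\ast)$ No feasible change on a single server $i$ raises $x_{n,i}$ while taking tasks only from users who bid less than $n$ for that server.

### A. An Example

In the four-user RDM example of [1, Section III-A], all weights are 1. Users 1 and 2 each run $3.6$ tasks on the first server, and users 3 and 4 each run $8$ tasks on the second. Each server collects two whole weights, so $p_1=p_2=2$. The users' rates are $(6,6,12,9)$ on the first server and $(0,0,12,12)$ on the second. Their bids are therefore $(\frac53,\frac53,\frac32,\frac98)$ and $(0,0,\frac32,\frac32)$, all below the prices. Adding the two inequalities for user 3 gives $24/x_3\le4$, which is its sharing incentive.

### B. The Properties of PS-DSF Allocations

**Lemma 1.** *Let $\mathbf x$ satisfy PS-DSF under RDM or TDM. Then $b_{n,i}\le p_i$ for all $n$ and $i$. Under TDM, equality holds whenever $x_{n,i}>0$.*

Given two allocations $\mathbf x$ and $\mathbf y$, call a set $\mathcal U$ of users *closed* if
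$$m\in\mathcal U,\quad y_{m,i}>0,\quad x_{k,i}>0\quad\Longrightarrow\quad k\in\mathcal U .$$
In words, $\mathcal U$ uses under $\mathbf y$ only servers that no outsider uses under $\mathbf x$.

**Lemma 2.** *Let $\mathbf x$ satisfy PS-DSF, let $\mathbf y$ be TDM-feasible, and let $\mathcal U$ be closed. If $y_m\ge x_m$ for all $m\in\mathcal U$, then $y_m=x_m$ for all $m\in\mathcal U$.*

**Theorem 1** ([1, Theorem 3]). *Under RDM or TDM, every PS-DSF allocation has single resource fairness, bottleneck fairness, envy freeness and sharing incentive. Under TDM, PS-DSF is also Pareto optimal and strategy proof, however the allocation is selected when there are several.*

Our proof of strategy proofness gives more than is stated in [1]. Under TDM, if any set of users misreports and none of them loses, then no user gains. The proof also covers a user who falsely declares a server eligible. This case needs care, because the bound $u_n(\mathbf d'_n)\le\gamma_{n,i}/\gamma'_{n,i}$ used in [1], where $\gamma'_{n,i}$ is the reported rate, can fail on such a server.

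## IV. Conclusion

Apart from envy freeness, which takes one swap, the main theorem on PS-DSF reduces to the fact that bids do not exceed prices. This holds under both ways of dividing a server. Under time division the users of a server bid exactly its price, and this equality extends the argument to misreports, including those made by coalitions.

## Appendix

*Proof of Lemma 1.* If $i$ is ineligible for $n$, then $b_{n,i}=0$ and there is nothing to prove. Otherwise, remove from server $i$ the tasks of all users who bid less than $n$. The remaining load is at least 1. If it were smaller, we could give $n$ more tasks until the load reached 1. The server would then satisfy (2), hence also (1), contradicting $(\ast)$. Therefore
$$p_i\ \ge\sum_{m:\,b_{m,i}\ge b_{n,i}}b_{m,i}\,\frac{x_{m,i}}{\gamma_{m,i}}\ \ge\ b_{n,i}.$$

Under TDM, (4) expresses $p_i$ as a combination of bids, each at most $p_i$, with nonnegative coefficients whose sum is at most 1. So every bid with a positive coefficient equals $p_i$. ∎

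*Proof of Lemma 2.* Suppose some member of $\mathcal U$ uses server $i$ under $\mathbf y$. Lemma 1, condition (2) for $\mathbf y$, and closedness give
$$\sum_{m\in\mathcal U}\frac{\phi_m y_{m,i}}{x_m}=\sum_{m\in\mathcal U}b_{m,i}\,\frac{y_{m,i}}{\gamma_{m,i}}\ \le\ p_i=\sum_{m\in\mathcal U}\frac{\phi_m x_{m,i}}{x_m}.$$
On any other server the leftmost sum is zero, so it is again at most the rightmost sum. Adding over all servers yields $\sum_{m\in\mathcal U}\phi_m\,y_m/x_m\le\sum_{m\in\mathcal U}\phi_m$. Each ratio $y_m/x_m$ is at least 1, so each equals 1. ∎

*Proof of Theorem 1.* Let $\mathbf x$ satisfy PS-DSF.

**Single resource fairness and bottleneck fairness:** A sole resource is dominant everywhere, so it suffices to treat a bottleneck $r^*$. The $r^*$-coordinate of (1) is then equivalent to (2), so RDM and TDM coincide. Moreover, $b_{m,i}=c_{i,r^*}\phi_m/a_m$ on eligible pairs.

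Fix $n$ and put $\mathcal U:=\{m: a_m/\phi_m\le a_n/\phi_n\}$. Let $\mathbf y$ be feasible, with $y_m\ge x_m$ for all $m\in\mathcal U$. If $m\in\mathcal U$, $y_{m,i}>0$ and $x_{k,i}>0$, then Lemma 1 gives $b_{k,i}=p_i\ge b_{m,i}$. This says that $a_k/\phi_k\le a_m/\phi_m$, so $k\in\mathcal U$. Thus $\mathcal U$ is closed, and Lemma 2 gives $y_n=x_n$.

**Envy freeness:** Suppose $n$ envies $m$, and put $\lambda:=u_n(\mathbf d_m)$. Then $\lambda x_m/\phi_m>x_n/\phi_n$, and $x_{m,i}>0$ on some server $i$ eligible for $n$. By (3), $\lambda\gamma_{m,i}\le\gamma_{n,i}$, so
$$b_{m,i}=\frac{\phi_m\gamma_{m,i}}{x_m}<\frac{\phi_n\lambda\gamma_{m,i}}{x_n}\le b_{n,i}.$$
Replace the $x_{m,i}$ tasks of $m$ on this server by $\lambda x_{m,i}>0$ further tasks of $n$. No resource use grows, since $\lambda\mathbf d_n\le\mathbf d_m$. The load does not grow, since $\lambda/\gamma_{n,i}\le1/\gamma_{m,i}$. This contradicts $(\ast)$.

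**Sharing incentive:** By Lemma 1,
$$\frac{\phi_n}{x_n}\sum_i\gamma_{n,i}=\sum_i b_{n,i}\le\sum_i p_i=\sum_m\phi_m .$$

**Pareto optimality (TDM):** Apply Lemma 2 to the set of all users, which is always closed.

**Strategy proofness (TDM):** Let any set of users misreport, and let $\mathbf x'$ be any PS-DSF allocation for the reported data. Primes denote quantities computed from these data. Put $\lambda_m:=u_m(\mathbf d'_m)$. The number of tasks that user $m$ can really run on server $i$ is
$$y_{m,i}:=\begin{cases}\lambda_m x'_{m,i}&\text{if }\gamma_{m,i}>0,\\ 0&\text{otherwise.}\end{cases}$$
By (3), $\lambda_m\gamma'_{m,i}\le\gamma_{m,i}$ on truly eligible pairs. Hence $y_{m,i}/\gamma_{m,i}\le x'_{m,i}/\gamma'_{m,i}$, and $\mathbf y$ is TDM-feasible for the true data.

Assume that no misreporting user loses, so that all of them belong to $\mathcal U:=\{m:y_m\ge x_m\}$. In particular, every user still has an eligible server in the reported data, and Lemma 1 applies to $\mathbf x'$. We check that $\mathcal U$ is closed.

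If $m\in\mathcal U$ and $y_{m,i}>0$, then $x'_{m,i}>0$, $\gamma_{m,i}>0$ and $\lambda_mx'_m\ge y_m\ge x_m$. Therefore
$$p'_i=b'_{m,i}=\frac{\phi_m\,\lambda_m\gamma'_{m,i}}{\lambda_m x'_m}\le\frac{\phi_m\gamma_{m,i}}{x_m}=b_{m,i}\le p_i .$$
If $k\notin\mathcal U$ and $x_{k,i}>0$, then $k$ is truthful and $x'_k=y_k<x_k$. Therefore
$$p'_i\ge b'_{k,i}>b_{k,i}=p_i .$$
These two cases cannot occur on the same server, so $\mathcal U$ is closed. By Lemma 2, $y_m=x_m$ on $\mathcal U$, and hence no user gains. With a single misreporting user, this is strategy proofness. ∎
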